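# A TWO-POINT PROOF OF THE IMPOSSIBILITY THEOREM UNDER SHAPE RESTRICTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $y=x'\beta_0+f^*(z)+\varepsilon$ with Gaussian $\varepsilon$, where $f^*$ lies in a convex cone $\mathcal F$ of smooth functions. Suppose that projecting the score onto the tangent cone to $\mathcal F$ at $f^*$ gives strictly more information than projecting it onto the closed linear span of that cone. Tripathi (1997) showed that the resulting variance bound cannot be attained by an estimator of $\beta_0$ that is regular under local perturbations of both $\beta_0$ and $f^*$. We give a short, self-contained proof. It compares two local alternatives that both obey the shape restriction, using one Gaussian integral and the Cauchy–Schwarz inequality. No convolution theorem, contiguity argument, likelihood expansion or central limit theorem is needed.

*Key words and phrases.* Efficiency Bounds, Hellinger Distance, Regular Estimators, Shape Restrictions.

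## 1. Introduction

The aim of this paper is to simplify the proof of the "impossibility" theorem of Tripathi (1997, Theorem 4.1). In a Gaussian partially linear model whose unknown function lies in a convex cone $\mathcal F$, there are two candidates for the information about $\beta_0$. The matrix $I_1$ comes from the linear span of the tangent cone, and $I_2$ comes from the cone itself. The theorem says that when $I_2-I_1$ is positive definite, no regular estimator has asymptotic variance $I_2^{-1}$.

The difficulty is that the direction that is least favorable in the span may point out of $\mathcal F$. We never move in that direction. Instead we approximate it by a difference $g-h$ with $g,h\in\mathcal F$, and perturb $f^*$ once along $g$ and once along $h$. Both perturbations stay in $\mathcal F$, and the distance between them depends only on $g-h$. A regular estimator has to separate the two, and this bounds its variance from below. Section 2 sets up the model, Section 3 states this bound, and Section 4 states the theorem.

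The original proof obtains asymptotic linearity from the convolution theorem. It then uses local asymptotic normality (LAN), Le Cam's third lemma, and the optimality conditions for projections onto cones and subspaces. A journal article on these bounds is Tripathi (2000), whose proofs we have not been able to compare. That the span governs regular estimators is due to van der Vaart (1989); see also van der Vaart (1998, Theorem 25.20). The latter proof passes to a Gaussian limit experiment and yields more, including a convolution representation. Its use of the fact that a finite dimensional convex cone has interior points in its span is the nearest relative of our argument. Rieder (2002) shows that projection onto the cone governs one-sided procedures. Do and Lozano (2026) show that the span governs the finite dimensional constrained Cramér–Rao bound.

The closest elementary argument we know is that of Gill and Levit (1995). They bound the variance of a regular estimator in a smooth parametric model by truncating it and applying the van Trees inequality. We borrow the truncation, but two parameter values replace their smooth prior, integration by parts and Fisher information along an interval. Two-point variance bounds go back to Hammersley (1950) and Chapman and Robbins (1951). The Hellinger form we use is also classical; see Ibragimov and Has'minskii (1981, Chapter I) and Derumigny and Schmidt-Hieber (2020, Lemma 2.1). Our contribution is only the proof, in which a single such comparison handles both the limit and the passage from the cone to its span.

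The whole proof is in Appendix A and relies on none of the results just cited. Appendix B shows that it also covers general likelihoods under LAN.

## 2. The Partially Linear Model

For $i=1,\dots,n$ we observe i.i.d. copies $(x_i,y_i,z_i)$ of $(X,Y,Z)$, where
$$Y=X'\beta+f(Z)+\varepsilon .$$
The true parameter is $(\beta_0,f^*)$. The following conditions are a weakening of Assumption 2.1 of Tripathi (1997).

**Assumption 2.1.**

(i) $\varepsilon\sim N(0,\sigma^2)$ with $\sigma>0$, independently of $(X,Z)$.

(ii) The law of $(X,Z)$ does not depend on $(\beta,f)$, $\mathbb E|X|^2<\infty$, and $Z$ takes values in a compact set $\mathcal Z\subset\mathbb R^q$.

(iii) $\beta_0$ is interior to the parameter set $\mathcal B\subseteq\mathbb R^p$.

(iv) $f^*\in\mathcal F$, where $\mathcal F\subseteq C^2(\mathcal Z)$ is a convex cone, i.e. it is closed under sums and nonnegative multiples. □

**Definition 2.1 (Tangent Cone).** The tangent cone $T=T(\mathcal F,f^*)$ consists of the $C^2$ limits of sequences $\lambda_k(f_k-f^*)$ with $\lambda_k>0$, $f_k\in\mathcal F$ and $f_k\to f^*$. Its closed linear span is $\overline{\operatorname{lin}}\,T$. □

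**Definition 2.2 (Information Matrices).** Let $\zeta_j$ minimize $\mathbb E[X_j+\zeta_j(Z)]^2$ over the $L^2$ closure of $\overline{\operatorname{lin}}\,T$, for $j=1,\dots,p$, and put $I_1=\sigma^{-2}\mathbb E(X+\zeta)(X+\zeta)'$. Define $I_2$ in the same way with $T$ in place of $\overline{\operatorname{lin}}\,T$. □

Since projection onto a subspace is linear, $I_1$ is equivalently given by
$$\delta'I_1\delta=\inf_{\xi\in\overline{\operatorname{lin}}\,T}\sigma^{-2}\,\mathbb E[\delta'X+\xi(Z)]^2,\qquad \delta\in\mathbb R^p. \tag{2.1}$$

**Definition 2.3 (Regular Estimator).** An estimator $\hat\beta_n$ is regular if there is a random vector $W$ such that, for every $\delta\ne0$ and $g\in\mathcal F$,
$$n^{1/2}(\hat\beta_n-\beta_n)\Rightarrow W\quad\text{under }(\beta_n,\ f^*+n^{-1/2}g),\qquad\text{where }\beta_n=\beta_0+n^{-1/2}\delta .$$
If $\mathbb E|W|^2<\infty$, its asymptotic variance is $\Sigma=\operatorname{Var}W$. We do not assume that $W$ is normal or centered. □

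**Remark 2.1.** Every estimator that is regular in the sense of Tripathi (1997) is regular in our sense. His Definition 2.3, as applied in his Appendix E, requires the limit law to be free of $\delta$ along every smooth curve $\beta\mapsto(\beta,\gamma_\beta)$ with $\gamma_\beta\in\overline{\operatorname{lin}}\,\mathcal F$ and $\gamma_{\beta_0}=f^*$. Taking $\delta=0$ shows that all curves give the same limit law. Our sequences lie on the curves $\gamma_\beta=f^*+g\,\delta'(\beta-\beta_0)/|\delta|^2$. Unlike his definition, ours involves only functions in $\mathcal F$. □

## 3. Prelude to the Impossibility Result

The idea can be seen in the monotone regression of Tripathi (1997, Example 3.1).

**Example 3.1 (An Increasing Line).** Let $y=\theta+\lambda z+\varepsilon$ with $\sigma=1$, $\lambda\ge0$ and true slope zero. Suppose that $c=\mathbb EZ/\mathbb EZ^2>0$. Then $I_2=1$, while $I_1=\mathbb E(1-cZ)^2<1$. The least favorable move raises the intercept and lowers the slope, which the restriction forbids. However, the two parameter values
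$$(\theta_0+n^{-1/2},\ 0)\qquad\text{and}\qquad(\theta_0-n^{-1/2},\ 2cn^{-1/2})$$
are both allowed, and their regression functions differ by $2n^{-1/2}(1-cZ)$. The forbidden direction thus appears as a difference of allowed ones. □

The same comparison gives the following form of van der Vaart's bound.

**Theorem 3.1.** Let Assumption 2.1 hold, and let $\hat\beta_n$ be regular with finite asymptotic variance $\Sigma$. Then
$$(a'\delta)^2\le(a'\Sigma a)(\delta'I_1\delta)\qquad\text{for all }a,\delta\in\mathbb R^p. \tag{3.1}$$

*Proof.* See Appendix A. □

## 4. The Impossibility Theorem

We use the same condition as Tripathi (1997).

**Condition 4.1.** $I_1-I_2$ is negative definite.

**Theorem 4.1 (Impossibility Theorem).** Let Assumption 2.1 and Condition 4.1 hold. Then no regular estimator of $\beta_0$ achieves the bound $I_2^{-1}$ obtained by projecting onto $T(\mathcal F,f^*)$. In fact, $\Sigma-I_2^{-1}$ is positive definite for every regular estimator with finite asymptotic variance $\Sigma$.

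*Proof.* See Appendix A. □

**Remark 4.1.** (i) The original statement also assumes that $f^*$ is a boundary point and that $T$ is not a linear space. The proof does not use these hypotheses.

(ii) Tripathi (1997) also writes $I_2$ as a matrix infimum over the cone. We use no property of $I_2$ beyond Condition 4.1, so either definition may be used.

(iii) That paper also imposes uniform bounds on the functions, which makes $\mathcal F$ a convex set rather than a cone. This case is covered too. In Definition 2.3 and Appendix A, let $g$ and $h$ range over the convex cone $\{\lambda(f-f^*):\lambda\ge0,\ f\in\mathcal F\}$ in place of $\mathcal F$. Then $f^*+n^{-1/2}g\in\mathcal F$ for large $n$, and nothing else changes. □

**Example 4.1 (Concavity).** Let $\mathcal Z$ be convex and let $\mathcal F$ be the concave $C^2$ functions. Any $f\in C^2(\mathcal Z)$ is the difference of $f-K|z|^2$ and $-K|z|^2$, both of which are concave for large $K$. Also $\mathcal F\subseteq T$, because $f^*+tg\in\mathcal F$ for $g\in\mathcal F$ and $t>0$. Hence $\overline{\operatorname{lin}}\,T=C^2(\mathcal Z)$ and $I_1=\sigma^{-2}\mathbb E\operatorname{Var}(X\mid Z)$. If this matrix is nonsingular, (3.1) with $\delta=I_1^{-1}a$ gives $\Sigma\ge I_1^{-1}$. This is the bound with no shape restriction, so we recover Tripathi's conclusion that concavity does not help regular estimators. □

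## 5. Conclusion

A regular estimator must behave correctly under any two allowed local alternatives. Its variance is therefore constrained by differences of allowed directions. For a convex cone these differences are dense in the span of the tangent cone, and the impossibility theorem follows. The argument does not apply to estimators that are not regular.

## Appendix A. Proof of the Impossibility Theorem

*Proof.* [Theorem 3.1] We may assume $\delta\neq0$. Fix $g,h\in\mathcal F$ and $t>0$, and put
$$s=\delta'X+g(Z)-h(Z),\qquad J=\sigma^{-2}\mathbb Es^2 .$$
Let $P_n$ and $Q_n$ be the laws of the sample under
$$\Big(\beta_0+\frac{t\delta}{\sqrt n},\ f^*+\frac{2tg}{\sqrt n}\Big)\qquad\text{and}\qquad\Big(\beta_0-\frac{t\delta}{\sqrt n},\ f^*+\frac{2th}{\sqrt n}\Big),$$
with densities $p_n$ and $q_n$ relative to a common measure.

*The two laws are close.* At the $i$th observation the two regression functions differ by $2ts_i/\sqrt n$. The square root of the product of the $N(u,\sigma^2)$ and $N(v,\sigma^2)$ densities integrates to $e^{-(u-v)^2/8\sigma^2}$. Integrating out the $y_i$ and using $1-e^{-x}\le x$,
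$$\int(\sqrt{p_n}-\sqrt{q_n})^2=2\,\mathbb E\Big[1-\exp\Big(-\frac{t^2}{2n\sigma^2}\sum_{i=1}^ns_i^2\Big)\Big]\le t^2J. \tag{A.1}$$
Write $p_n-q_n=(\sqrt{p_n}-\sqrt{q_n})(\sqrt{p_n}+\sqrt{q_n})$ and note that $(\sqrt{p_n}+\sqrt{q_n})^2\le2(p_n+q_n)$. By Cauchy–Schwarz, every bounded statistic $U$ satisfies
$$(\mathbb E_{P_n}U-\mathbb E_{Q_n}U)^2\le2t^2J\,(\mathbb E_{P_n}U^2+\mathbb E_{Q_n}U^2). \tag{A.2}$$

*The estimator separates them.* Put $m=a'\delta$ and $V=a'(W-\mathbb EW)$, so that $V$ has mean zero and variance $a'\Sigma a$. By regularity, the statistic
$$a'\big[n^{1/2}(\hat\beta_n-\beta_0)-\mathbb EW\big]$$
converges in law to $V+tm$ under $P_n$ and to $V-tm$ under $Q_n$. Apply (A.2) to its image under the bounded continuous map $u\mapsto\max(-M,\min(u,M))$. Let $n\to\infty$, and then let $M\to\infty$ using dominated convergence. This gives
$$(2tm)^2\le4t^2J\,(a'\Sigma a+t^2m^2).$$
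Dividing by $4t^2$ and letting $t\downarrow0$,
$$(a'\delta)^2\le(a'\Sigma a)\,\sigma^{-2}\,\mathbb E[\delta'X+g(Z)-h(Z)]^2\qquad\text{for all }g,h\in\mathcal F. \tag{A.3}$$

*The differences suffice.* As $\mathcal F$ is a convex cone, $\mathcal F-\mathcal F$ is a linear space. It contains every $\lambda_k(f_k-f^*)$ in Definition 2.1, so its closure contains $\overline{\operatorname{lin}}\,T$. Since $C^2$ convergence implies $L^2$ convergence, (A.3) holds with any $\xi\in\overline{\operatorname{lin}}\,T$ in place of $g-h$. Taking the infimum and using (2.1) gives (3.1). □

*Proof.* [Theorem 4.1] By Condition 4.1, $I_2$ is positive definite. Given $a\ne0$, put $\delta=I_2^{-1}a$ and $k=a'I_2^{-1}a>0$. Then $a'\delta=k$ and $\delta'I_1\delta<\delta'I_2\delta=k$. Hence (3.1) forces $a'\Sigma a>k=a'I_2^{-1}a$. □

## Appendix B. General Likelihoods

Tripathi (1997, Appendix E) argues with a generic loglikelihood and assumes LAN. This appendix checks that our proof works in that setting as well. It is not needed for the model of Section 2.

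**Proposition B.1.** Consider an i.i.d. model indexed by $(\beta,f)$ that satisfies Assumption 2.1(iii)–(iv). Let $S_\beta$ be a mean zero, square integrable score vector. Let $A$ be a continuous linear map from $\overline{\operatorname{lin}}\,\mathcal F$ into the mean zero, square integrable functions of one observation. Suppose that, for each $\delta\neq0$ and $g\in\mathcal F$, the loglikelihood ratio of $(\beta_0+n^{-1/2}\delta,\ f^*+n^{-1/2}g)$ to the truth is, under the truth,
$$n^{-1/2}\sum_{i=1}^nS_i-\tfrac12\mathbb ES^2+o_p(1),\qquad S=\delta'S_\beta+Ag .$$
Define $I_1$ and $I_2$ with $S_\beta$ and $A\zeta$ in place of $X/\sigma$ and $\zeta(Z)/\sigma$. Then (3.1) holds for every regular estimator with finite asymptotic variance. Under Condition 4.1, so does the conclusion of Theorem 4.1.

*Proof.* Put $J=\mathbb E[\delta'S_\beta+A(g-h)]^2$. Let $\Lambda_n^+,\Lambda_n^-$ be the loglikelihood ratios of $P_n,Q_n$ to the truth, and let $S^+,S^-$ be their scores, so that $\mathbb E(S^+-S^-)^2=4t^2J$. Under the truth, $(\Lambda_n^++\Lambda_n^-)/2$ converges in law to a normal variable $G$ with mean $-\frac14\mathbb E[(S^+)^2+(S^-)^2]$ and variance $\frac14\mathbb E(S^++S^-)^2$. By Fatou's lemma for convergence in law,
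$$\liminf_n\int\sqrt{p_nq_n}\ \ge\ \liminf_n\mathbb E\,e^{(\Lambda_n^++\Lambda_n^-)/2}\ \ge\ \mathbb Ee^G=e^{-\mathbb E(S^+-S^-)^2/8}\ \ge\ 1-\tfrac12t^2J .$$
Thus (A.1) holds up to a term $o(1)$, which vanishes when we let $n\to\infty$ in (A.2). The rest of Appendix A is unchanged, with the continuity of $A$ justifying the passage to $\overline{\operatorname{lin}}\,T$. □
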